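# Foreground-Background priority versus Processor-Sharing under speed or capacity modulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Queues with Poisson arrivals are studied in the steady state, when the total processing speed is a non-decreasing function of the number of jobs present. We ask whether it still pays to favour short jobs. For a single server, the speed is shown to be smaller in convex order than under Processor-Sharing (PS) if the policy is Gittins (phase-type lengths with observed phases), SRPT (any lengths), or Least-Attained-Service (continuous lengths with non-decreasing mean residual). These policies therefore use no more energy than PS, for every convex power function. Their average number of jobs is no larger than under PS when the speeds are concave, no smaller when they are convex, and never more than twice as large. The factor 2 is best possible. The same inequalities hold for the two-phase Foreground-Background policy on several servers, when the job lengths have coefficient of variation at least 1. If the servers are switched off together at a threshold, and energy is charged per operative server, the energy comparison is reversed.

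## 1 Introduction

A processor can save energy by running slowly when it has few jobs and fast when it has many. A group of processors can do so by switching off. Marin and Mitrani [13] call these techniques speed modulation and capacity modulation. They combine them with a Foreground-Background (FB) policy, under which a job has an exponential first phase, possibly followed by an exponential second phase at lower priority. They solve both models exactly, but compare FB with other policies at constant speed only.

Short jobs are given priority in order to keep the number of jobs low. In a modulated system that number also sets the speed, so a policy which disposes of the short jobs quickly is left to serve the long ones slowly. It is natural to ask whether the priority is still worth having, and whether it saves energy or costs energy.

The familiar sample path comparisons fail here, even for Shortest-Remaining-Processing-Time (SRPT). Let the speed be 1 with one job present and 2 with more. Two jobs of length 1 arrive at time 0, and pairs of length 1/4 arrive at times 1, 5/4, 3/2, and so on. Processor-Sharing (PS) always holds two jobs. From time 1 onwards, SRPT holds three and two alternately.

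We show that there is nevertheless a clear answer in the steady state. Suppose that arrivals are Poisson and that the total speed $s_n$ is non-decreasing in the number of jobs, $n$. Consider either of the following systems.

- A single server, with $s_1>0$ and busy periods of finite mean. The policy is Gittins for phase-type lengths with observed phases, SRPT for arbitrary lengths, or Least-Attained-Service (LAS) for continuous lengths with non-decreasing mean residual.
- The two-phase FB model of [13], with one or several servers, when the job lengths have coefficient of variation at least 1.

Compared with PS at the same speeds, such a system has three properties.

1. Its average power consumption is no larger, whenever power is a convex function of the total speed.
2. Its average number of jobs is no larger if $s_n$ is concave, and no smaller if $s_n$ is convex.
3. Its average number of jobs is at most twice as large. The constant cannot be improved, even for two-phase FB.

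For the two-phase jobs above, First-Come-First-Served (FCFS) lies on the opposite side of PS in statements 1 and 2. Thus convex speeds reverse the usual ranking of FB and FCFS. Under the switch-off policy of [13], power is a concave function of the total speed, and the ranking by energy is reversed instead.

### 1.1 Related literature

At constant speed, SRPT minimizes the number of jobs on every sample path (Schrage [16]), and the Gittins policy minimizes its mean given the available information (see Scully and Harchol-Balter [17]). LAS minimizes it stochastically among blind policies when the failure rate is decreasing (Righter and Shanthikumar [15]). When only the mean residual length is increasing, Aalto and Ayesta [1] showed that LAS need not be optimal, but that its mean is no larger than that of PS. Our results strengthen that comparison to one between distributions.

Less is known when the speed depends on the number of jobs. The distribution under PS is explicit (Cohen [4], Kelly [12]). Andrew, Lin and Wierman [2] bound the costs of SRPT and PS, with particular speed functions, by constant multiples of the optimum. Such bounds do not rank the two policies. Elahi and Williamson [8] compare them with the help of simulation. Elahi, Williamson and Woelfel [9] show that the Fair Sojourn Protocol, designed to dominate PS, does not work properly with these speeds. Ayesta, Prabhu and Righter [3] show that SRPT need not be optimal. For priorities on several servers there are exact numerical solutions [13, 14] and additive performance bounds (Glazebrook and Niño-Mora [10]). We know of no earlier ranking of the policies considered here that holds for all non-decreasing speeds and all loads.

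Two earlier ideas are used. Daly [5], following Daly, Lefèvre and Utev [6], showed that a size-bias inequality implies convex domination by a Poisson variable. That is the case $s_n=n$ of our Theorem 1(a). The description of the Gittins policy by random charges comes from Weber [18], Dumitriu, Tetali and Winkler [7], and Gupta, Jiang, Scully and Singla [11].

### 1.2 Structure of the paper

The model is described in Section 2. Section 3 derives the comparisons with PS from one family of inequalities. These inequalities are established for a single server in Section 4, and for multiple servers in Section 5 and the Appendix. Section 6 contains two numerical examples, and Section 7 some conclusions.

## 2 The model

Arrivals form a Poisson process with rate $\lambda$. Job lengths, counted in instructions, are positive and i.i.d. with finite mean $M_1$. The offered load is $\rho=\lambda M_1$. While $n$ jobs are present, instructions are executed at total rate $s_n$, where

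$$0=s_0\le s_1\le s_2\le\cdots,\qquad \rho<\lim_{n\to\infty}s_n\le\infty. \tag{1}$$

Let $K$ be the largest index with $s_K=0$. We call the speeds *concave* if the increments $s_{n+1}-s_n$, for $n\ge K$, are non-increasing, and *convex* if they are non-decreasing.

Denote by $N$ the steady-state number of jobs, and put $p_n=P(N=n)$ and $L=EN$. States with fewer than $K$ jobs are transient, so $N\ge K$.

If running at speed $s$ requires power $\phi(s)$, the average consumption is $E\phi(s_N)$. The usual choice is $\phi(s)=s^\alpha$ with $\alpha\ge1$. Consumption while idle can be included by raising $\phi(0)$, which preserves convexity.

Our benchmark is the random variable $N^*\ge K$, with mean $L^*$, whose distribution satisfies

$$s_np_n^*=\rho\,p_{n-1}^*\;;\quad n=1,2,\ldots \tag{2}$$

This is the distribution under PS, where each of $n$ jobs is served at speed $s_n/n$. For $K=0$ that holds for every distribution of lengths [4, 12]. The case $K>0$ arises only in Section 5, where it is verified.

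For an arbitrary policy, define

$$T_k=\sum_{n\ge k}s_np_n-\rho\,P(N\ge k-1)\;;\quad k=1,2,\ldots \tag{3}$$

All these quantities vanish for $N^*$. We shall say that a system satisfies

- **Condition A** if $T_1=0$ and $T_k\le0$ for all $k$;
- **Condition B** if $T_1=0$ and $T_k\ge0$ for all $k$.

The equation $T_1=0$ says that the average speed is $\rho$. Condition A adds that the number of jobs present when a typical instruction is executed is stochastically smaller than the number present just after a typical arrival.

## 3 Comparison with Processor-Sharing

Since scheduling cannot change the average speed, the appropriate comparison is one of variability.

**Theorem 1.** *Suppose that (1) and Condition A hold. Then:*

*(a) $E\phi(s_N)\le E\phi(s_{N^*})$ for every function $\phi$ that is convex on an interval containing all $s_n$.*

*(b) $L\le L^*$ if the speeds are concave, and $L\ge L^*$ if they are convex.*

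*(c) With the convention $\rho/0=\infty$,*

$$P(N\ge k)\le\prod_{l=1}^k\min(1,\rho/s_l)\qquad\text{and}\qquad L\le2L^*.$$

*Under Condition B, the inequalities in (a) and (b) are reversed.*

**Proof.** For $k\ge0$, put

$$\Delta_k=P(N\ge k)-P(N^*\ge k),\qquad H_k=E(s_N-s_k)^+-E(s_{N^*}-s_k)^+ .$$

Both speeds have mean $\rho$. Hence $H_0=0$, and $H_k\to0$ by dominated convergence. Because $s_n$ is non-decreasing,

$$H_{k-1}-H_k=(s_k-s_{k-1})\Delta_k . \tag{4}$$

Also, $\sum_{n>k}s_np_n=E(s_N-s_k)^++s_kP(N>k)$. Subtracting the corresponding expression for $N^*$ gives

$$T_{k+1}=H_k+s_k\Delta_{k+1}-\rho\Delta_k . \tag{5}$$

We claim that $H_k\le0$ for all $k$. Otherwise the sequence has a positive maximum. Let $a,\ldots,b$ be a maximal run of consecutive indices at which it is attained, so that $1\le a\le b<\infty$. By (4), $\Delta_a<0$ and $\Delta_{b+1}>0$. Some $k$ in the run therefore has $\Delta_k<0\le\Delta_{k+1}$. Then (5) gives $T_{k+1}>0$, contradicting Condition A.

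A convex function can be written at the points $s_n$ as

$$\phi(s_n)=\phi(0)+w_0s_n+\sum_{k\ge1}w_k(s_n-s_k)^+,$$

with $w_k\ge0$ for $k\ge1$. Taking expectations proves (a).

If the speeds are convex, then $-n$ is a convex function of $s_n$ for $n\ge K$, and (a) gives $L\ge L^*$. If they are concave, they increase strictly from index $K$ up to some $J\le\infty$, and are constant thereafter. Then $\min(n,J)$ is a convex function of $s_n$, so

$$E\min(N,J)\le E\min(N^*,J).$$

This proves (b) when $J=\infty$. For finite $J$ we have $H_k=0$ when $k\ge J$. Equation (4) gives $\Delta_J\le0$, and (5) gives $s_J\Delta_{k+1}\le\rho\Delta_k$ for $k\ge J$. Thus

$$\Delta_k\le0\;;\quad k\ge J. \tag{6}$$

It follows that $E(N-J)^+\le E(N^*-J)^+$, which completes (b). Under Condition B, the same arguments apply to $-T_k$, $-H_k$ and $-\Delta_k$.

For (c), denote the product by $u_k$, with $u_0=1$, and let $Z=\sum_{k\ge0}u_k$, which is finite by (1). Condition A implies $s_kP(N\ge k)\le\rho P(N\ge k-1)$. Hence $P(N\ge k)\le u_k$ and $L\le Z-1$.

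By (2), the ratio $p_k^*/u_k$ is non-decreasing in $k$. Therefore $L^*$ is at least the mean of the distribution $u_k/Z$. Since $u_k\le1$,

$$Z^2=\sum_ku_k^2+2\sum_ku_k\sum_{l<k}u_l\le Z+2\sum_kku_k\le Z+2ZL^* .$$

So $Z-1\le2L^*$. ∎

## 4 The single server

In this section $s_1>0$, and the server works whenever a job is present. We assume that steady state exists, in the sense that busy periods have finite mean. The policy chooses which jobs to serve from the current state, $\xi$. Depending on the policy, that state lists the phases, attained services or remaining lengths of the jobs, in order of arrival. For a job of length $S$, let $e(a)=E(S-a\mid S>a)$ be the mean residual length.

**Theorem 2.** *Under these assumptions and (1), Condition A holds in each of the following cases.*

1. *The lengths are of phase type, the phases are observed, and the policy is preemptive Gittins.*
2. *The lengths are arbitrary and the policy is SRPT.*
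3. *The lengths have a continuous distribution, $e(a)$ is non-decreasing, and the policy is LAS.*
4. *The policy is FCFS and $e(a)\le M_1$ for all $a$.*

*Condition B holds in case 3 if $e(a)$ is instead non-increasing, and in case 4 if instead $e(a)\ge M_1$.*

The assumption on busy periods is automatic if $s_1>\rho$. It is also automatic in case 1, by Foster's criterion, since the expected remaining work has drift $\rho-s_n$.

**Proof.** We first reduce the problem to one without arrivals. Starting in state $\xi$ and admitting no new jobs, let $B_k(\xi)$ be the expected number of instructions executed while at least $k$ jobs remain. This quantity does not depend on the speeds. Let $D_k(\xi)$ be its expected increase when one new job is added to $\xi$. If $\xi$ has fewer than $k-1$ jobs, then $D_k(\xi)=0$. We shall show that $T_k\le0$ whenever

$$D_k(\xi)\le M_1\quad\text{for all }\xi\text{ with at least }k-1\text{ jobs}, \tag{7}$$

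and that the reverse of (7) implies $T_k\ge0$.

Consider a busy period containing $R$ jobs. Its mean length is finite, so $ER<\infty$. Let $V_r$ be the number of instructions executed while at least $k$ jobs are present, if only the first $\min(r,R)$ jobs are admitted. Then $V_0=0$, and $V_r=V_R$ for $r\ge R$. Every $V_r$ is bounded by the total length of the $R$ jobs, whose mean is $M_1ER$ by Wald's identity.

On the event $R\ge r$, the systems admitting $r-1$ and $r$ jobs agree until the $r$th arrival. If that arrival finds state $\xi_r$, then

$$E(V_r-V_{r-1})=E[D_k(\xi_r);\,R\ge r].$$

Sum over $r$, using dominated convergence. Under (7), $EV_R$ is at most $M_1$ times the expected number of the $R$ arrivals that find at least $k-1$ jobs. Now divide by the mean length of a busy cycle. The renewal-reward theorem, and the fact that Poisson arrivals see time averages, give $T_k\le0$. The reverse inequality follows in the same way.

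Since $D_1=M_1$ under every policy, $T_1=0$. It remains to check (7), or its reverse, for $k\ge2$ and states with $n\ge k-1$ jobs.

*FCFS.* Let $a$ be the attained service of the first job. For $n\ge k$ we have $B_k=e(a)+(n-k)M_1$. Hence $D_k=M_1$ if $n\ge k$, and $D_k=e(a)$ if $n=k-1$.

*SRPT.* Here $B_k$ is the sum of the remaining lengths other than the $k-1$ largest. A new job increases it by at most its own length.

*LAS.* Let the attained services be $a_1\ge\cdots\ge a_n$. In the absence of arrivals there is a rising level $t$ such that each unfinished job $i$ has attained service $\max(a_i,t)$. A job leaves when $t$ reaches its length, and ties have probability 0.

The number of jobs reaches $k-1$ at level $\ell$, the $k$th largest length ($\ell=0$ if $n=k-1$). Every job with $a_i>\ell$ is still present then. The survivors therefore have attained services $\max(a_r,\ell)$, for $r=1,\ldots,k-1$. Given the history, a survivor with attained service $a$ has mean residual $e(a)$. Consequently,

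$$B_k(\xi)=\sum_{i=1}^ne(a_i)-E\sum_{r=1}^{k-1}e(\max(a_r,\ell)).$$

A new job adds $M_1$ to the first sum, leaves $a_1,\ldots,a_{k-1}$ unchanged, and can only increase $\ell$. Both assertions about LAS follow.

*Gittins.* As instructions are executed, the phase of a job follows a finite Markov chain with generator $Q$ and absorbing state 0. Suppose that a job in phase $a$ may be served at unit cost per instruction, or abandoned at any moment for a penalty $t\ge0$. Let $v_a(t)$ be the minimal expected cost, with $v_0=0$. The rank of phase $a$, which is the reciprocal of its Gittins index, is

$$\gamma_a=\max\{t:v_a(t)=t\}.$$

The policy serves a job of smallest rank, with ties between phases broken in a fixed order.

In this stopping problem it is optimal to abandon on first entering some set of phases. Thus $v_a$ is the minimum of finitely many affine functions with slopes in $[0,1]$. One of them is $t$, and another is the constant equal to the mean remaining length. Hence there is a bounded random variable $\Gamma_a\ge\gamma_a$, defined by $P(\Gamma_a>t)=v_a'(t+)$, such that

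$$v_a(t)=E\min(\Gamma_a,t).$$

For $t>\gamma_a$ it is optimal to continue in phase $a$. Using continuity at $t=\gamma_a$, we obtain

$$\sum_bQ_{ab}v_b(t)=-1\;;\quad t\ge\gamma_a . \tag{8}$$

Attach independent variables $\Gamma$ to the jobs in $\xi$, according to their phases. Let $\beta(\xi)$ be the expected sum of all but the $k-1$ largest, so that $\beta=0$ when there are fewer than $k$ jobs. Suppose that $\xi'$ has at least $k-1$ jobs, and let $G$ be the $(k-1)$st largest of their variables. Adding a job in phase $a$ increases the sum by $\min(\Gamma_a,G)$. Therefore

$$\beta(\xi'+a)=\beta(\xi')+Ev_a(G). \tag{9}$$

This also holds for $a=0$, a job that has left.

Now take a state with at least $k$ jobs, and let $a$ be the phase of the job in service. All other jobs have rank at least $\gamma_a$, so $G\ge\gamma_a$. By (8) and (9), $\beta$ has drift $-1$ per instruction until fewer than $k$ jobs remain. Dynkin's formula gives $B_k=\beta$, a representation which is essentially that of [11]. Finally, $v_a$ never exceeds the mean remaining length in phase $a$. Averaging (9) over the initial phase of a new job yields (7). ∎

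Case 1 includes FB with any number of Coxian phases, provided that the rates $h_1,h_2,\ldots$ at which jobs leave the system from successive phases are non-increasing. Indeed, $\gamma_a=1/h_a$ in that case, so earlier phases have priority.

At constant speed 1, Theorem 1(c) reads $P(N\ge k)\le\rho^k$. In all four cases the number of jobs is then stochastically smaller than under PS.

### 4.1 The factor 2 is best possible

Consider the two-phase jobs of [13]. Phase 1 is exponential with mean $1/\nu_1$. With probability $q>0$ it is followed by phase 2, which is exponential with mean $1/\nu_2$. The first two moments of the length are

$$M_1=\frac1{\nu_1}+\frac q{\nu_2},\qquad M_2=\frac{2M_1}{\nu_1}+\frac{2q}{\nu_2^2}.$$

Put

$$\theta=(1-q)\nu_1-\nu_2 .$$

Since $M_2-2M_1^2=2q\theta/(\nu_1\nu_2^2)$, the coefficient of variation is at least 1 exactly when $\theta\ge0$. In that case FB, which gives preemptive priority to phase 1, is a Gittins policy.

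**Proposition.** *Over single-server two-phase FB systems with $\theta>0$ and two distinct positive speeds, the supremum of $L/L^*$ is 2.*

**Proof.** Let $n_1$ and $n_2$ be the numbers of jobs in the two phases, and let $W=M_1n_1+n_2/\nu_2$ be the expected remaining work. All moments of $W$ are finite, by Theorem 1(c). The drift of $W$ is $\rho-s_N$, and its squared jumps accumulate at the average rate

$$\lambda\left[M_1^2+(1-q)M_1^2+q(1/\nu_2-M_1)^2+q/\nu_2^2\right]=\lambda M_2 .$$

Equating the average drift of $W^2$ to zero gives

$$E[W(s_N-\rho)]=\lambda M_2/2 . \tag{10}$$

Fix $0<\varepsilon<1/4$ and take $\nu_1=1$, $\nu_2=\varepsilon^2$, $q=\varepsilon^4$. Then $\theta>0$, $M_1=1+\varepsilon^2$, $M_2\le4M_1$, and $n_2\le\varepsilon^2W\le N$. For a large integer $J$, let $s_n=1$ when $1\le n<J$, and $s_n=2$ when $n\ge J$. Choose $\lambda$ so that $\rho=1+\varepsilon/J$.

The right-hand side of (10) is at most 4. Hence $(\rho-1)EW\ge E[W;N\ge J]-4$, and so

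$$\varepsilon L/J\ge E[n_2;\,N\ge J]-4\varepsilon^2 .$$

Since $Es_N=\rho$, we have $P(N\ge J)\ge\varepsilon/J$. The foreground queue is served at rate at least 1, so $P(n_1\ge d)\le\lambda^d$. Moreover, $\lambda\to1/M_1<1$ as $J\to\infty$. With $d=\lceil\sqrt J\rceil$,

$$E[n_2;\,N\ge J]\ge(J-d)(\varepsilon/J-\lambda^d)\to\varepsilon .$$

Thus $\liminf L/J\ge1-4\varepsilon$.

Under PS, $p_n^*/p_0^*$ lies between 1 and $e^\varepsilon$ for $n<J$, and then decreases geometrically with ratio $\rho/2$. Hence $\limsup L^*/J\le e^\varepsilon/2$. Letting $\varepsilon\to0$ completes the proof. ∎

## 5 Multiple servers

We keep the two-phase jobs of Section 4.1. When $n$ jobs are present there are now $m_n\ge1$ servers, each of speed $\sigma_n\ge0$. Assume that

$$m_{n+1}-m_n\in\{0,1\}, \tag{11}$$

and that $s_n=\sigma_n\min(n,m_n)$ satisfies (1). Both models of [13] are included. Speed modulation has $m_n=1$. Capacity modulation has $m_n=m$, with $\sigma_n=0$ for $n\le K$ and $\sigma_n=1$ otherwise.

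The argument of Section 4 no longer applies, because jobs of both priorities may be served at once. We work instead with the balance equations.

In state $(i,j)$, with $i$ jobs in phase 1, $j$ jobs in phase 2 and $n=i+j$, let $r_1(i,j)$ and $r_2(i,j)$ be the total speeds given to the two phases. Their sum is $s_n$. Under FB,

$$r_1(i,j)=\sigma_n\min(i,m_n),\qquad r_2(i,j)=\sigma_n\min(j,(m_n-i)^+). \tag{12}$$

Under FCFS, (11) ensures that a job never loses its server. All phase 2 jobs therefore hold servers, and the rates are those in (12) with the two phases interchanged. Under PS, $r_1=s_ni/n$ and $r_2=s_nj/n$. In each case the process has a single recurrent class, and $W$ has drift $\rho-s_n$. By Foster's criterion there is a steady-state distribution $\pi_{i,j}$, with $Es_N<\infty$.

The FB rates satisfy

$$r_1(i+1,j)\,r_2(i+1,j+1)\le r_2(i,j+1)\,r_1(i+1,j+1)\;;\quad i,j\ge0. \tag{13}$$

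Indeed, both sides contain the factor $\sigma_{n+1}\sigma_{n+2}$. By (11), the first minimum in (12) is non-decreasing in $j$, and the second is non-increasing in $i$. By symmetry, FCFS satisfies the reverse of (13), while PS satisfies it with equality. Inequality (13) is a one-sided form of Kolmogorov's cycle criterion [12].

Put $\rho_1=\lambda/\nu_1$ and $\rho_2=\lambda q/\nu_2$, so that $\rho=\rho_1+\rho_2$. Define the summable arrays

$$x_{i,j}=\frac{r_1(i+1,j)\,\pi_{i+1,j}}{\rho_1},\qquad y_{i,j}=\frac{r_2(i,j+1)\,\pi_{i,j+1}}{\rho_2}.$$

Throughout, a term with a negative index is zero. After division by $\lambda$, the balance equations become

$$\pi_{i,j}+x_{i-1,j}+qy_{i,j-1}=\pi_{i-1,j}+(1-q)x_{i,j}+qx_{i,j-1}+qy_{i,j}. \tag{14}$$

Introduce the partial sums

$$\psi_{i,j}=\sum_{l=0}^j(\pi_{i,l}-x_{i,l}). \tag{15}$$

Summing (14) over the second index, from 0 to $j$, gives

$$\psi_{i,j}-\psi_{i-1,j}=q(y_{i,j}-x_{i,j}). \tag{16}$$

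The right-hand side tends to 0 as $j\to\infty$. By induction on $i$, so does $\psi_{i,j}$. Hence

$$\psi_{i,j}=\sum_{l>j}(x_{i,l}-\pi_{i,l})\;;\quad j\ge-1, \tag{17}$$

and in particular $\psi_{i,j}\to0$ as $i+j\to\infty$. The sign of these quantities can be found without solving the balance equations.

**Lemma.** *If (13) holds, then $\psi_{i,j}\ge0$ for all $i$ and $j$. If the reverse of (13) holds, then $\psi_{i,j}\le0$ for all $i$ and $j$.*

The Appendix gives a proof by a maximum principle.

Let $P_k$, $X_k$ and $Y_k$ be the sums of $\pi_{i,j}$, $x_{i,j}$ and $y_{i,j}$ over $i+j\ge k$. Balancing the flows between consecutive values of $N$ gives

$$P_k=(1-q)X_k+qY_k .$$

Also $T_{k+1}=\rho_1X_k+\rho_2Y_k-\rho P_k$, while (17) implies $X_k-P_k=\sum_{i+j=k-1}\psi_{i,j}$. Eliminating $Y_k$, we find

$$T_{k+1}=-\frac{\lambda\theta}{\nu_1\nu_2}\sum_{i+j=k-1}\psi_{i,j}\;;\quad k=0,1,\ldots \tag{18}$$

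For $k=0$ the sum is empty, so $T_1=0$. Under PS both parts of the Lemma apply. All $T_k$ then vanish, which confirms (2). For the other two policies we have proved the following.

**Theorem 3.** *Consider the two-phase model under assumptions (1) and (11). If $\theta\ge0$, then FB satisfies Condition A and FCFS satisfies Condition B. If $\theta\le0$, the two policies exchange roles.*

In particular, suppose that $\theta\ge0$, the speeds are concave and $\phi$ is convex. Then every cost function $C=c_1L+c_2E\phi(s_N)$, with $c_1,c_2\ge0$, satisfies

$$C_{\rm FB}\le C_{\rm PS}\le C_{\rm FCFS}.$$

### 5.1 Energy saving

Under the threshold policy of [13], all $m$ servers are off when $N=K$ and all are on otherwise, where $0\le K\le m-1$. Energy is measured by the average number of operative servers, $U=mP(N>K)$. Write $U^*$ for its value under PS.

**Corollary.** *Under the threshold policy, with $\rho<m$ and $\theta\ge0$,*

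$$L_{\rm FB}\le L^*\le L_{\rm FCFS},\qquad U_{\rm FB}\ge U^*\ge U_{\rm FCFS}.$$

*If $\theta>0$ and $K\le m-2$, then $U_{\rm FB}>U^*$.*

**Proof.** Here $s_n=\min(n,m)$ for $n>K$. The first increment is $K+1$, and it is followed by ones and then zeros, so the speeds are concave. Moreover, $U=mE\min(s_N,1)$ is the mean of a concave function of the speed. The weak inequalities follow from Theorems 1 and 3.

It is shown in the Appendix that $\psi_{0,K}>0$ under FB when $q<1$. If $\theta>0$, then $q<1$ and (18) gives $T_{K+2}<0$. Suppose that $U_{\rm FB}=U^*$, that is, $\Delta_{K+1}=0$. Then $H_{K+1}=0$ by (4), and $\Delta_{K+2}<0$ by (5). Since $K+2\le m$, equation (4) gives $H_{K+2}>0$. This contradicts Theorem 1(a). ∎

Thus, for $\theta>0$ and $K\le m-2$, foreground priority strictly increases the energy bill of this system. When $K=m-1$, all three policies have $U=\rho$.

When $K=0$, the benchmark is the M/M/$m$ queue. In that case (6) also shows that, for $\theta\ge0$, the probability that all servers are busy under FB is at most the Erlang delay probability.

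## 6 Numerical examples

Take a single server with $0<s_1<1$ and $s_n=1$ for $n\ge2$. Under both FB and FCFS,

$$\lambda\pi_{0,0}=s_1[(1-q)\nu_1\pi_{1,0}+\nu_2\pi_{0,1}],\qquad \pi_{0,0}+(1-s_1)p_1=1-\rho .$$

Under FB, an excursion from $(1,0)$ to higher levels returns to that state if no job enters phase 2 during it. Otherwise it returns to $(0,1)$. The former event has probability $\zeta$, the smaller root of $\lambda\zeta^2-(\lambda+\nu_1)\zeta+(1-q)\nu_1=0$. This observation, and the drift of $n_1^2$, give

$$[s_1\nu_1+\lambda(1-\zeta)]\pi_{1,0}=\lambda\pi_{0,0},\qquad (1-\rho_1)En_1=\rho_1+(1-s_1)\pi_{1,0}.$$

Under FCFS, the balance equation at $(0,1)$ and the drift of $n_2$ give

$$(\lambda+s_1\nu_2)\pi_{0,1}=s_1q\nu_1\pi_{1,0},\qquad En_2=\rho_2+(1-s_1)\pi_{0,1}.$$

Together with (10), which holds for both policies, these equations determine $L$ and the average power. The table uses $\nu_1=5$, $\nu_2=1$ and $q=0.1$, as in [13], with $\phi(s)=s^2$.

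| Parameters | Measure | FB | PS | FCFS |
|---|---|---|---|---|
| $\lambda=2.5,\ s_1=0.6$ | $L$ | 2.630 | 3.333 | 5.078 |
| | $Es_N^2$ | 0.6912 | 0.7000 | 0.7073 |
| $\lambda=0.2,\ s_1=0.2$ | $L$ | 0.2623 | 0.2574 | 0.2456 |
| | $Es_N^2$ | 0.0222 | 0.0236 | 0.0273 |

The first example uses the intermediate speed found to be optimal in [13]. The speeds are concave, so FB is best by both measures.

In the second example the speeds are not concave. FB still uses the least energy, as it must. However, it now holds the most jobs and FCFS the fewest, although the job lengths have a decreasing failure rate.

## 7 Conclusions

When the speed is tied to the number of jobs, the policies studied here reduce its variability relative to PS, under the stated assumptions on job lengths. That is never a disadvantage for energy if power is convex in the total speed, and never an advantage if it is concave. The effect on holding costs depends on the shape of the speed function. It is favourable for concave speeds, including the common choice $s_n=n^{1/\alpha}$ with $\alpha\ge1$, and the loss in other cases is at most a factor of 2.

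These results are comparisons, and do not assert that any of the policies is optimal under modulation. With several servers they are limited to two phases, because the proof of the Lemma uses the planar state space. Whether Condition A holds on several servers for more phases, or for SRPT, is left open.

## Appendix

**Proof of Lemma.** By (15), $\psi_{i,j}-\psi_{i,j-1}=\pi_{i,j}-x_{i,j}$. Combining this with (16), at the point $(i+1,j)$, gives

$$q(y_{i+1,j}-\pi_{i+1,j})=(1-q)\psi_{i+1,j}+q\psi_{i+1,j-1}-\psi_{i,j}. \tag{19}$$

Multiplying (13) by $\pi_{i+1,j}\,\pi_{i,j+1}\,\pi_{i+1,j+1}/(\rho_1\rho_2)$ gives

$$x_{i,j}\,\pi_{i,j+1}\,y_{i+1,j}\le y_{i,j}\,x_{i,j+1}\,\pi_{i+1,j}. \tag{20}$$

Suppose that $\psi$ takes a negative value. Since it tends to 0 at infinity, its minimum is attained on a finite set. Choose a point $(i,j)$ of that set for which $j-i$ is largest. Then

$$\psi_{i,j}<\psi_{i-1,j},\qquad \psi_{i,j}<\psi_{i,j+1}.$$

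The first of these holds also when $i=0$, because $\psi_{-1,j}=0$. From (16), (15) and (19), respectively,

$$x_{i,j}>y_{i,j},\qquad \pi_{i,j+1}>x_{i,j+1},\qquad y_{i+1,j}\ge\pi_{i+1,j}. \tag{21}$$

All six quantities are non-negative. In addition, $x_{i,j}>0$ implies $\pi_{i+1,j}>0$. Multiplying the inequalities (21) therefore gives a strict inequality which contradicts (20).

Now assume the reverse of (13), and hence of (20). If $\psi$ has a positive maximum, choose a maximizing point with the largest $j-i$. All three inequalities in (21) are then reversed. In particular $y_{i,j}>0$, so there is a positive flow from $(i,j+1)$ into $(i,j)$. Thus $\pi_{i,j}>0$ and, because of arrivals, $\pi_{i+1,j}>0$. Multiplication again gives a strict inequality, which contradicts the reverse of (20). ∎

**Positivity of $\psi_{0,K}$.** Consider FB under the threshold policy, with $q<1$. State $(0,K)$ can be reached from every state. Hence $\pi_{i,K}$, $\pi_{i,K+1}$ and $x_{i,K}$ are positive for all $i\ge0$.

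Suppose that $\psi_{i,K}=0$ for some $i$. Since $\psi\ge0$, the inequalities (21) hold at $(i,K)$ in their weak form. The first two, together with (20), imply $y_{i+1,K}\le\pi_{i+1,K}$. By the third, $y_{i+1,K}=\pi_{i+1,K}$. Then (19) and $q<1$ force $\psi_{i+1,K}=0$.

If $\psi_{0,K}=0$, induction therefore gives $y_{m,K}=\pi_{m,K}>0$. But $y_{m,K}=0$, because the background queue receives no service when there are $m$ foreground jobs. Hence $\psi_{0,K}>0$. ∎
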